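\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\sph}{\mathrm{sph}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Estimating the dimension from a random geometric graph of polynomial degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G_n$ join two of $n$ i.i.d.\ points of $\R^d$ when their distance is at most $r$.
We observe the graph, but not the points, their density, or $r$. The known estimates of
$d$ in this setting need a sample that is at least exponential in $d$. We show that a
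polynomial sample suffices. For every log-concave density and every edge probability up
to $1/2$, the smallest dimension in which $G_n$ can be drawn as a geometric graph is
exactly $d$, with high probability, once the mean degree exceeds a fixed polynomial in
$d$, $\log n$ and the condition number of the covariance matrix. This follows from a
bound for arbitrary densities and for arbitrary point sets perturbed by a small noise.
Moreover, every drawing in dimension $d-1$, whether Euclidean, spherical or hyperbolic,
misrepresents a number of pairs that is an inverse polynomial fraction of the number of
edges. In the other direction, a graph on $o(d^{3/2}/\log^2 d)$ standard normal points
can be drawn in dimension $d-1$ without error.
\end{abstract}

\section{Introduction}

A natural way to assign a dimension to a network is to embed it, and to report the
smallest dimension in which the embedding succeeds. We show that for random geometric
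graphs this procedure returns the true dimension, and that it does not suffer from the
curse of dimensionality.

Let $X_1,\ldots,X_n$ be independent, with a common density $f$ on $\R^d$. The graph
$G_n$ on $[n]$ joins $i$ and $j$ if $\|X_i-X_j\|\le r$. We write
$p=\PROB\{\|X_1-X_2\|\le r\}$, so that the mean degree is about $np$. Throughout,
$n,d\ge2$, and $c,C$ denote positive absolute constants that may change from line to line.

Atamanchuk, Devroye, and Lugosi \cite{ADL} studied how to estimate $d$ from $G_n$ alone.
For fixed $d$ and $f$, and $r\to0$, they found consistent estimates when $nr^d\to\infty$,
and even when $n^{3/2}r^d\to\infty$ if $\int f^5<\infty$. Their estimates invert the
limiting probability $w_d$ that two neighbors of a vertex are adjacent. This requires $f$
to be nearly constant on balls of radius $r$. Also, $w_d$ is exponentially small, so the
method is confined to dimensions at most logarithmic in $n$. They contrast this with
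dense graphs on a sphere, where the distribution is known and $n\gg d$ is enough
\cite{BDER}, and they ask how the required sample size depends on the dimension and the
edge density. The basic issue is whether an exponential sample is the price of not
knowing $f$.

A polynomial price cannot be avoided. Take standard normal points in $\R^d$, append to
each an independent normal coordinate of variance $1/\kappa\le1$, and keep $r$ fixed. The
density of $\|X_1-X_2\|^2$ is at most $C/\sqrt d$, so the graph changes with probability
at most $Cn^2/(\kappa\sqrt d)$. Any estimate thus needs $n$ to grow like a power of both
the dimension and the condition number $\kappa$.

Our main result is that the price is only polynomial. The \emph{sphericity} $\sph(G)$ of
a graph $G$ is the least $k\ge1$ for which the vertices can be placed in $\R^k$ so that
the edges are exactly the pairs at distance at most one. Our estimate is
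$\Delta_n=\sph(G_n)$. It never exceeds $d$.

\begin{theorem}\label{thm:lc}
Let $f$ be log-concave, and let $\kappa$ be the ratio of the largest to the smallest
eigenvalue of its covariance matrix. Assume that $p\le1/2$ and
\[
np\ \ge\ C\kappa^{3/2}d^{16}\log^3 n~.
\]
Then $\PROB\{\Delta_n=d\}\ge1-2/n^2$.
\end{theorem}

Thus, for bounded $\kappa$, a mean degree of $n^\alpha$ allows one to recover dimensions
up to $n^{\alpha/17}$. The radius need not be small.

Log-concavity only serves to provide pairs of points at distance about $r$ that have some
room to move. Let $B(z,s)$ be the open ball with center $z$ and radius $s$. For any
density $f$, define
\[
f_s(z)=\inf_{x\in B(z,s)}f(x)~,\qquad
\gamma=\iint_{|\,\|z-z'\|-r\,|\,\le\, s/(4\sqrt d)}f_s(z)f_s(z')\,dz\,dz'~.
\]
(The function $f_s$ is upper semicontinuous, hence measurable.)

\begin{theorem}\label{thm:gen}
Let $f$ be any density on $\R^d$. Assume that, for some $0<s\le r/(4\sqrt d)$,
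\[
n\gamma\ \ge\ Cd^{11}(r/s)^2\log^3n~.
\]
Then, with probability at least $1-2/n^2$, we have $\Delta_n=d$, and every graph on $[n]$
of sphericity less than $d$ differs from $G_n$ in at least $cd^{-4}(s/r)\gamma n^2$ pairs.
\end{theorem}

Only lower bounds on $f$ enter, so its peaks and tails are irrelevant, and it may contain
an arbitrary contaminating component. The bound on the number of pairs also holds for
graphs drawn in spherical or hyperbolic space of dimension $d-1$, of any curvature. Both
theorems follow from a result on arbitrary point sets with a small random perturbation
(Theorem~\ref{thm:pert}).

Since $d+1$ points already span $\R^d$, one might expect $\Delta_n=d$ as soon as $n\gg d$.
This is false.

\begin{theorem}\label{thm:low}
Let $f$ be the standard normal density and let $r=r_d>0$ be arbitrary. If $d\to\infty$ and
$n=o(d^{3/2}/\log^2d)$, then $\PROB\{\Delta_n\le d-1\}\to1$.
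\end{theorem}

The best exponent of $d$ in Theorem~\ref{thm:lc} therefore lies between $3/2$ and $16$. We
have not determined it, and we conjecture that $3/2$ is correct for the normal density
with $p=1/2$. Our results concern sample size: we do not give a polynomial-time
algorithm. For fixed $d$, the estimates of \cite{ADL} apply to sparser graphs than ours.

Section~\ref{sec:geo} shows that no fixed map into dimension $d-1$ preserves adjacency
between two small balls. Section~\ref{sec:est} discusses the estimate. In
Section~\ref{sec:pert} we pass from fixed maps to drawings that depend on the whole
sample. Theorems~\ref{thm:lc} and~\ref{thm:gen} are proved in Section~\ref{sec:gen}, and
Theorem~\ref{thm:low} in Section~\ref{sec:low}.

\subsection*{Related literature}

Besides \cite{ADL}, notions of dimension are estimated from graphs by Kleindessner and
von Luxburg \cite{KvL}, Araya and De Castro \cite{AD}, and Issartel \cite{Iss}, with the
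dimension held fixed. For growing $d$, Bubeck, Ding, Eldan, and R\'acz \cite{BDER}
estimate the dimension from signed triangles, using that the points are uniform on a
sphere. In that model Du, Mao, Sun, Wu, and Xu \cite{DMSWX} prove that the graph is
indistinguishable from an Erd\H os--R\'enyi graph if $n^{-1+\delta}\le p=o(1)$ for a fixed
$\delta>0$ and $d\gg(np\log(1/p))^3$. In that range, a mean degree polynomial in $d$ is
necessary even when the distribution is known.

For sphericity we refer to Maehara \cite{Mae}, Reiterman, R\"odl, and \v Si\v najov\'a
\cite{RRS}, and Kang and M\"uller \cite{KM}. It is closely related to the sign-rank of a
matrix. Counting arguments, as in \cite{RRS} and Alon, Frankl, and R\"odl \cite{AFR},
determine such dimensions up to a constant factor. Arvanitakis, Chatziafratis, and Luo
\cite{ACL} show that embeddings of triplet comparisons can fail badly below a constant
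fraction of the true dimension. Shattering arguments and the Borsuk--Ulam method of
Hatami, Hosseini, and Meng \cite{HHM} (see also \cite{CMW}) can give the exact dimension,
but they use exponentially many points. We know of no earlier result that gives the exact
sphericity of a random geometric graph with polynomially many vertices.

The proof borrows several ideas. We use the count of separable sign vectors of Schl\"afli
and Cover \cite{Cov}, and we average a finite configuration over rigid motions, in the
spirit of Larman and Rogers \cite{LR}. Rebuilding a solution from a small sample of it goes
back to Goldreich, Goldwasser, and Ron \cite{GGR}; see also Barak, Hardt, Holenstein, and
Steurer \cite{BHHS}. We combine this with sample compression by support vectors
\cite{LW} and with Warren's theorem \cite{War}. The perturbation model is that of smoothed
analysis \cite{ST}.

\section{A geometric lemma}\label{sec:geo}

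Let $\Sph^{d-1}$ be the unit sphere of $\R^d$ and $V_d$ the volume of the unit ball. Put
$\chi(x,y)=1$ if $\|x-y\|\le r$ and $\chi(x,y)=-1$ otherwise. Fix $0<s\le r/(4\sqrt d)$,
and call two points $z,z'$ a \emph{critical pair} if
\[
\bigl|\,\|z-z'\|-r\,\bigr|\le \frac{s}{4\sqrt d}~.
\]

\begin{lemma}\label{lem:geo}
Let $z,z'$ be a critical pair, and let $X,Y$ be independent and uniform on $B(z,s)$ and
$B(z',s)$. Let $x\mapsto\phi_x$ be a measurable map from $\R^d$ to the affine functions on
$\R^d$, and let $\psi:\R^d\to\Sph^{d-1}$ be measurable. Then, for an absolute constant
$c_0\in(0,1)$,
\[
\PROB\bigl\{\chi(X,Y)\,\phi_X(\psi(Y))\le0\bigr\}\ \ge\ \epsilon:=\frac{c_0\,s}{d^4\,r}~.
\]
\end{lemma}

The proof compares numbers of sign vectors. Recall that $m$ hyperplanes cut a
$k$-dimensional sphere into at most $2\sum_{i\le k}\binom mi$ connected regions. (This
follows by induction, since a new hyperplane adds at most as many regions as its own
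section of the sphere has pieces.) Hence, for $m\ge3d$,
\begin{equation}\label{eq:cells}
\begin{gathered}
\text{$m$ affine functions take at most $4\tbinom m{d-1}$}\\
\text{sign vectors in $\{-1,1\}^m$ on $\Sph^{d-1}$.}
\end{gathered}
\end{equation}
The next lemma, proved in the Appendix, says that with one more dimension we can realize
twice as many sign vectors, all with a polynomial margin.

\begin{lemma}\label{lem:conf}
There is an absolute integer $K\ge3$ such that the following holds with $m=Kd$. There are
a set $\Sigma\subset\{-1,1\}^m$ with $|\Sigma|\ge8\binom m{d-1}$, numbers
$\alpha_i,\beta_\sigma\in[-1,1]$, and vectors $u_i,v_\sigma\in\R^{d-1}$ of norm at most
one, such that
\[
\sigma_i\bigl(\alpha_i+\ip{u_i}{v_\sigma}-\beta_\sigma\bigr)\ \ge\ \mu:=\frac1{6m^{3/2}}
\qquad\text{for all } i\le m,\ \sigma\in\Sigma~.
\]
\end{lemma}

We also use that the first coordinate $\theta_1$ of a uniform point of $\Sph^{d-1}$ has a
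density proportional to $(1-x^2)^{(d-3)/2}$, so that
\begin{equation}\label{eq:theta}
\text{the density of $\theta_1$ is at least $c\sqrt d$ on $[-1/\sqrt d,1/\sqrt d]$.}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:geo}]
By scaling we may take $r=1$. Let $h=c_1s/d$, where $c_1$ is a small absolute constant
chosen so that $9h^2\le\mu$, $5h\le s/d$ and $6dh^2\le1$. Let $\eta=h^2\mu/4$, and define
points of $\R\times\R^{d-1}$ by
\[
x_i=\bigl(h^2(\alpha_i+\|u_i\|^2/2),\,hu_i\bigr)~,\qquad
y_\sigma=\bigl(1+h^2(\beta_\sigma-\|v_\sigma\|^2/2),\,hv_\sigma\bigr)~.
\]
Expanding the square gives
\[
\|x_i-y_\sigma\|^2=1-2h^2\bigl(\alpha_i+\ip{u_i}{v_\sigma}-\beta_\sigma\bigr)+R_{i\sigma}~,
\qquad 0\le R_{i\sigma}\le9h^4~.
\]
This is at most $1-4\eta$ if $\sigma_i=1$, and larger than one if $\sigma_i=-1$. It is
always at least $1-6h^2$, so $\|x_i-y_\sigma\|^d\ge1/2$.

Consider the maps $M(x)=w+\lambda Ox$, where $w\in\R^d$, $O$ is orthogonal, and
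$\lambda\in[1,1+\eta]$. We give them the measure $dw\,dO\,d\lambda$, where $dO$ is the Haar
probability measure. Each of them satisfies $\chi(Mx_i,My_\sigma)=\sigma_i$. Put
$s'=s(1-1/d)$, and let $\Omega$ be the set of maps with $w\in B(z,s')$ and
$w+Oe_1\in B(z',s')$. Both $\|\lambda x_i\|$ and $\|\lambda y_\sigma-e_1\|$ are at most
$5h$. Hence $Mx_i\in B(z,s)$ and $My_\sigma\in B(z',s)$ for $M\in\Omega$.

Let $E$ be the set of $(x,y)\in B(z,s)\times B(z',s)$ with $\chi(x,y)\phi_x(\psi(y))\le0$,
and fix $M\in\Omega$. If $(Mx_i,My_\sigma)\notin E$ for all $i$, then $\sigma$ is the sign
vector of the functions $\phi_{Mx_1},\ldots,\phi_{Mx_m}$ at the point $\psi(My_\sigma)$. By
\eqref{eq:cells}, this happens for at most half of the $\sigma\in\Sigma$. Thus
\begin{equation}\label{eq:many}
\#\{(i,\sigma):(Mx_i,My_\sigma)\in E\}\ge|\Sigma|/2\qquad\text{for all }M\in\Omega~.
\end{equation}

Now fix $(i,\sigma)$ and let $\ell=\|x_i-y_\sigma\|$. With $x=Mx_i$ as a new variable in
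place of $w$, we have $My_\sigma=x+\lambda\ell\theta$, where $\theta$ is uniform on
$\Sph^{d-1}$. By polar coordinates, the maps with $(Mx_i,My_\sigma)\in E$ have measure at
most
\[
\frac{\vol(E)}{dV_d\,\ell^d}\le\frac{2\vol(E)}{dV_d}~.
\]
Polar coordinates also show that $\Omega$ has measure $\eta\,(V_ds'^d)^2g(1)/(dV_d)$. Here
$g$ is the (continuous) density of $\|X'-Y'\|$, with $X',Y'$ independent and uniform on
$B(z,s')$ and $B(z',s')$. Integrating \eqref{eq:many} over $\Omega$, the factor $|\Sigma|$
cancels, and we get
\begin{equation}\label{eq:kin}
\PROB\{(X,Y)\in E\}=\frac{\vol(E)}{(V_ds^d)^2}
\ge\frac{\eta\,g(1)}{4m}\Bigl(1-\frac1d\Bigr)^{2d}\ge\frac{\eta\,g(1)}{64m}~.
\end{equation}

It remains to bound $g(1)$. Let $t=\|z-z'\|$ and $\rho=\|(X'-z)-(Y'-z')\|$. Given $\rho$,
the variable $\|X'-Y'\|^2$ is distributed as $t^2+\rho^2+2t\rho\,\theta_1$. We have
$\PROB\{\rho>s'\}=1-w_d\ge1-w_1=1/4$ by \cite[Lemma 3]{ADL}. On this event
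$s/2\le\rho\le2s$. Since $|t-1|\le s/(4\sqrt d)\le1/32$, the distance equals one at a value
of $\theta_1$ with
\[
|\theta_1|\le\frac{|1-t^2|}{2t\rho}+\frac\rho{2t}\le\frac{0.8}{\sqrt d}~.
\]
By \eqref{eq:theta}, the conditional density of the distance is at least $c\sqrt d/s$ near
one, so $g(1)\ge c\sqrt d/s$. As $\eta\ge cs^2d^{-7/2}$ and $m=Kd$, the lemma follows from
\eqref{eq:kin}.
\end{proof}

The configuration in this proof has exponentially many points, so we cannot hope to find
it in the sample. Section~\ref{sec:pert} shows that this is not necessary.

\section{The proposed estimate}\label{sec:est}

The estimate $\Delta_n=\sph(G_n)$ has no tuning parameters. It is computable, since
$\sph(G)\le k$ asks whether a system of quadratic inequalities has a solution, although
this is NP-hard in the worst case \cite{KM}.

To bound it from below, we use a more permissive kind of drawing. A \emph{layout} assigns
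to each vertex $i$ an affine function $a_i$ on $\R^d$ and a point $v_i\in\Sph^{d-1}$. Write
$\chi_{ij}=1$ for adjacent vertices and $\chi_{ij}=-1$ otherwise. The layout \emph{errs} on
the ordered pair $(i,j)$, $i\ne j$, if $\chi_{ij}a_i(v_j)\le0$. It errs on an unordered pair
if it errs in at least one of the two orders.

A graph of sphericity less than $d$ has a layout without errors. Indeed, draw it in
$\R^{d-1}$ and put an open ball of radius slightly larger than one around each vertex.
Inverse stereographic projection maps these balls to sets of the form
$\{v\in\Sph^{d-1}:a_i(v)>0\}$. The same holds for graphs drawn on a $(d-1)$-dimensional
sphere, and for graphs drawn in $(d-1)$-dimensional hyperbolic space, whose balls are
Euclidean balls in the Poincar\'e model.

\subsubsection*{On corrupted graphs.}
If an adversary may have altered $t$ pairs, one can report the least sphericity of a graph
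within $t$ alterations of the observed one. On the event in Theorem~\ref{thm:gen}, this
equals $d$ whenever $2t<cd^{-4}(s/r)\gamma n^2$. In the setting of Theorem~\ref{thm:lc}, the
values of $s$ and $\gamma$ found in Section~\ref{sec:gen} allow $t=c\,n^2p/(\kappa d^8)$.

\section{Analysis for perturbed point sets}\label{sec:pert}

In this section $z_1,\ldots,z_n$ are arbitrary points of $\R^d$, and $0<s\le r/(4\sqrt d)$.
The $X_i$ are independent, $X_i$ is uniform on $B(z_i,s)$, and $G_n$ is defined as before.
Let $H$ be the set of pairs $\{i,j\}$ for which $z_i,z_j$ is critical, and let $\epsilon$ be
as in Lemma~\ref{lem:geo}.

\begin{theorem}\label{thm:pert}
Assume that $|H|\ge Cnd^{11}(r/s)^2\log^3n$. Then, with probability at least $1-1/n^2$, every
layout of $G_n$ errs on at least $\epsilon|H|/576$ pairs of $H$. In particular,
$\Delta_n=d$.
\end{theorem}

The hypothesis is mild. Suppose that the $z_i$ form a set of diameter one, and cut $[0,1]$
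into $N=\lceil4\sqrt d/s\rceil$ equal intervals. All but a fraction $\delta$ of the pairwise
distances lie in intervals that contain at least $\delta\binom n2/N$ distances. If
$r\ge4s\sqrt d$ lies in such an interval, then $n\ge Cd^{12}s^{-3}\delta^{-1}\log^3n$ is
enough, whatever the points are.

We use three standard facts.

\smallskip\noindent\emph{Sign vectors.}
Any $M$ real polynomials of degree at most $t$ in $N$ variables take at most $(CtM)^N$ sign
vectors in $\{-1,0,1\}^M$ (Warren \cite{War}; see \cite[Section 6.2]{Mat} for the version
with zeros).

\smallskip\noindent\emph{Sums over a graph.}
Attach independent random variables to the vertices of a graph that is a union of $D$
disjoint matchings. Let $L$ be a sum of indicators, one for each edge, each determined by the
variables at the ends of its edge. If $\EXP L\ge x$, then
\begin{equation}\label{eq:tail}
\PROB\{L\le x/2\}\le e^{-x/(8D)}~.
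\end{equation}
Indeed, the sum $L_l$ over the $l$-th matching has independent terms, so H\"older's
inequality gives $\EXP e^{-L/D}\le\prod_l(\EXP e^{-L_l})^{1/D}\le e^{-(1-1/e)x/D}$.

\smallskip\noindent\emph{Sampling.}
Let $\mathcal E$ be a family of at most $e^k/8$ subsets of a finite set $I$, and let
$0<\pi\le1$. There is a set $S\subset I$ with $|S|\le2\pi|I|$ such that, for all
$E,E'\in\mathcal E$,
\begin{equation}\label{eq:samp}
|E'\cap S|\le|E\cap S|\quad\Longrightarrow\quad|E'|\le4|E|+4k/\pi~.
\end{equation}
To see this, keep each element independently with probability $\pi$. Each of the inequalities
$\pi|E|/2-k\le|E\cap S|\le2\pi|E|+k$ fails with probability at most $e^{-k}$ by Chernoff's
bound, and $|S|>2\pi|I|$ has probability at most $1/2$.

\medskip
We first treat a bipartite part of $H$ whose degrees are not too uneven.

\begin{lemma}\label{lem:bip}
Let $F\subset H$ be a nonempty bipartite graph with parts $I,J$ and maximal degree $D$,
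viewed as a subset of $I\times J$. Assume that, for a large absolute constant $C_0$,
\[
\Lambda:=\frac{|F|^2}{D|I||J|}\ \ge\ \Lambda_0:=\frac{C_0d^3\log^2n}{\epsilon^2}~.
\]
Then, with probability at least $1-n^{-4}$, every layout errs on more than $\epsilon|F|/144$
pairs of $F$.
\end{lemma}

\begin{proof}
Each of $|F|/|I|$, $|F|/|J|$ and $|F|/D$ is at least $\Lambda$. In particular, $n\ge d$. Put
$\delta=\epsilon/144$ and $k=C_1d\log n$, where $C_1$ is a large absolute constant, and let
\begin{equation}\label{eq:q}
q=\frac{2k|I||J|}{\delta|F|}=\frac{2k}{\delta\Lambda}\cdot\frac{|F|}D
\le\frac{288C_1}{C_0}\cdot\frac{\epsilon|F|}{Dd^2\log n}~.
\end{equation}
The constant $C_0$ is chosen last. We show that a good layout can be replaced by one in which
each vertex is placed by looking at its own position and at a short seed. We then apply
Lemma~\ref{lem:geo} to each seed.

\smallskip\noindent\emph{Needles and seeds.}
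A \emph{needle} is a pair $b=(b^-,b^+)$ of points of $\R^d$ with $\|b^-\|\le1\le\|b^+\|$. For
an affine function $a$, let $[a,b]$ be $1$ if $a$ is positive at both ends of $b$, $-1$ if it
is negative at both ends, and $0$ otherwise. The segment between the ends contains a point
$v(b)\in\Sph^{d-1}$, and $a(v(b))$ has sign $[a,b]$ whenever $[a,b]\ne0$. We identify a point
$v\in\Sph^{d-1}$ with the needle $(v,v)$. We say that $a$ and $b$ \emph{err} on $(i,j)$ if
$[a,b]\ne\chi_{ij}$.

Given a finite list of linear equations, a \emph{basic solution} is the least-norm solution
$A^{\top}(AA^{\top})^{-1}y$ of a sublist $Ax=y$ with linearly independent rows. The empty
sublist gives zero. We call the sublist the \emph{name} of the solution. The point of a
nonempty polyhedron that is nearest to the origin is a basic solution of the equations of its
constraints, since it is also the nearest point of the affine space given by its active
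constraints. Every vertex of the polyhedron is a basic solution too.

A \emph{seed} $\xi$ consists of sets $S\subset I$ and $T\subset J$ of size at most $q$, affine
functions $(a_i)_{i\in S}$, and needles $(b_j)_{j\in T}$. Its \emph{basic points} are the basic
solutions $x\in\R^d$ of the equations
\[
a_i(x)=\pm1\quad(i\in S)~,\qquad x_l=\pm1\quad(l\le d)~.
\]
A \emph{basic needle} is a needle whose ends are basic points; $(0,e_1)$ is always one. The
\emph{basic functions} are the basic solutions $a\in\R^{d+1}$, viewed as affine functions, of
\[
a(b_j^-)=\pm1~,\qquad a(b_j^+)=\pm1\qquad(j\in T)~.
\]
For $j\in J$ and $y\in\R^d$, let $\psi_j(y)$ be the basic needle $b$ that minimizes
\[
\#\{i\in S:(i,j)\in F,\ [a_i,b]\ne\chi(X_i,y)\}~.
\]
For $i\in I$ and $x\in\R^d$, let $\phi_i(x)$ be the basic function $a$ that minimizes
\[
\#\{j\in T:(i,j)\in F,\ [a,b_j]\ne\chi(x,X_j)\}~.
\]
Ties are broken by a fixed order of the names. Finally, let $L(\xi)$ be the number of pairs
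$(i,j)\in F$ with $i\notin S$ and $j\notin T$ on which $\phi_i(X_i)$ and $\psi_j(X_j)$ err.

\smallskip\noindent\emph{Step 1: a good layout gives a good seed.}
Fix $X_1,\ldots,X_n$, and suppose that a layout $(a_i,v_i)$ errs on at most $\delta|F|$ pairs
of $F$. We claim that $L(\xi)\le\epsilon|F|/4$ for some seed $\xi$. After scaling the $a_i$,
every nonzero value $a_i(v_j)$ is at least one in absolute value.

For $j\in J$ and a needle $b$, consider the set of neighbors $i$ of $j$ in $F$ with
$[a_i,b]\ne\chi_{ij}$. By the bound on sign vectors, there are at most $n^{Cd}\le e^k/8$ such
sets. Choose $S$ as in \eqref{eq:samp} with $\pi=k|J|/(\delta|F|)\le k/(\delta\Lambda)\le1$.
Then $|S|\le q$. The functions $(a_i)_{i\in S}$ already determine the maps $\psi_j$, and we
put $b_j=\psi_j(X_j)$ for every $j\in J$.

Fix $j$. Consider the polytope of points $x\in[-1,1]^d$ such that $\chi_{ij}a_i(x)\ge1$ for all
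neighbors $i\in S$ of $j$ for which the layout is correct on $(i,j)$. It contains $v_j$. So its
point nearest to the origin and a vertex farthest from the origin form a basic needle, which
is correct for all these $i$. Hence $b_j$ makes no more errors on $S$ than $v_j$ does. Summing
\eqref{eq:samp} over $j$, the functions $a_i$ and needles $b_j$ err on at most
\[
4\delta|F|+4k|J|/\pi=8\delta|F|
\]
pairs of $F$.

Now repeat this on the other side. For $i\in I$ and an affine function $a$, consider the set of
neighbors $j$ of $i$ with $[a,b_j]\ne\chi_{ij}$. Again there are at most $e^k/8$ such sets.
Choose $T\subset J$ as in \eqref{eq:samp} with $\pi'=k|I|/(\delta|F|)\le1$. Then $|T|\le q$, and
$(b_j)_{j\in T}$ completes the seed. Fix $i$, and consider the polyhedron of affine functions
$a$ such that $\chi_{ij}a\ge1$ at both ends of $b_j$, for all neighbors $j\in T$ of $i$ with
$[a_i,b_j]=\chi_{ij}$. It contains a large multiple of $a_i$, and its least-norm point is a basic
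function. Hence $\phi_i(X_i)$ makes no more errors on $T$ than $a_i$ does. Summing
\eqref{eq:samp} over $i$ gives
\[
L(\xi)\le32\delta|F|+4k|I|/\pi'=36\delta|F|=\epsilon|F|/4~.
\]

\smallskip\noindent\emph{Step 2: there are few essentially different seeds.}
Fix $S$ and $T$. A seed is then a vector with at most $4dq$ real coordinates. There are at most
$n^{Cd}$ names. The basic solution with a given name is $P/Q$, where $Q=\det(AA^{\top})$ and the
coordinates of $P$ are polynomials in the seed of degree at most $2d+2$. The name is valid
exactly when $Q>0$. Record the signs of
\begin{itemize}
\item[(i)] all denominators $Q$;
\item[(ii)] $\|x\|^2-1$, for all basic points $x$;
\item[(iii)] $a(x)$, where $a$ is a function of the seed or a basic function, and $x$ is an end
of a needle of the seed or a basic point.
\end{itemize}
After clearing denominators, these are the signs of at most $n^{Cd}$ polynomials of degree at
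most $4d+4$, which do not involve the $X_i$. Call two seeds equivalent if they have the same
$S$, $T$ and signs. For every value of $X_1,\ldots,X_n$, equivalent seeds select the same names
in $\phi_i$ and $\psi_j$, and give the same $L(\xi)$. Counting also the choices of $S$ and $T$,
the number of classes is at most
\[
(n+1)^{2q}\bigl(Cd\,n^{Cd}\bigr)^{4dq}\le\exp(Cqd^2\log n)\le\exp\Bigl(\frac{\epsilon|F|}{32D}\Bigr)~,
\]
by \eqref{eq:q}, if $C_0$ is large enough.

\smallskip\noindent\emph{Step 3: a fixed seed is unlikely to be good.}
Fix a seed $\xi$ and condition on the $X_i$ with $i\in S\cup T$. The maps $\phi_i$ and $\psi_j$
are now deterministic and measurable, and they take finitely many values. By \eqref{eq:q}, at
most $2qD\le|F|/2$ pairs of $F$ meet $S\cup T$. Each of the other pairs contributes to $L(\xi)$
with probability at least $\epsilon$, by Lemma~\ref{lem:geo} applied to $\phi_i$ and
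$v(\psi_j(\cdot))$. By K\H onig's theorem, these pairs split into $D$ matchings. So
\eqref{eq:tail} gives
\[
\PROB\{L(\xi)\le\epsilon|F|/4\}\le\exp\Bigl(-\frac{\epsilon|F|}{16D}\Bigr)~.
\]
Take a union bound over one seed from each class. By Step 1, a layout with at most $\delta|F|$
errors on $F$ exists with probability at most
$\exp(-\epsilon|F|/(32D))\le\exp(-\epsilon\Lambda/32)\le n^{-4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pert}]
Let $t=\lceil4\Lambda_0\log_2n\rceil$. The hypothesis gives $|H|\ge4nt$.

We claim that every bipartite graph on $[n]$ with at least $nt$ edges contains a graph $F$ with
$\Lambda\ge\Lambda_0$. Pass to a subgraph of minimal degree at least $t$, with parts $I_0$ and
$J$ named so that $|I_0|\le|J|$. Keep exactly $t$ edges at each vertex of $J$. The vertices of
$I_0$ whose degree is now less than $t/2$ carry at most half of the $t|J|$ edges. Group the
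others according to the interval $[2^{l-1}t,2^lt)$, $l\ge0$, that contains their degree. There
are at most $\log_2n$ groups. So one group $I$ carries a set $F$ of at least $t|J|/(2\log_2n)$
edges. Its maximal degree is $D\le2^lt$, and hence $|F|\ge D|I|/2$. Thus
$\Lambda\ge t/(4\log_2n)\ge\Lambda_0$, as claimed.

Start from a bipartite subgraph of $H$ with at least $|H|/2$ edges, and remove such graphs $F$
until fewer than $nt$ edges remain. This yields at most $n^2$ deterministic edge-disjoint graphs
with at least $|H|/4$ edges in total. Apply Lemma~\ref{lem:bip} to each of them.
\end{proof}

\section{General densities}\label{sec:gen}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Since $f(x)\ge f_s(z)$ for every $z\in B(x,s)$,
\[
f(x)\ge\frac1{V_ds^d}\int_{B(x,s)}f_s(z)\,dz~.
\]
We may therefore generate each $X_i$ as follows. With probability $\int f_s$, draw a center
$z_i$ from the density proportional to $f_s$, and draw $X_i$ uniformly from $B(z_i,s)$.
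Otherwise, draw $X_i$ from the remaining part of $f$.

Let $H$ be the set of pairs of vertices that have centers forming a critical pair. Each pair
belongs to $H$ with probability $\gamma$, and the complete graph splits into $n$ matchings. By
\eqref{eq:tail}, $|H|\ge\gamma n^2/8$ with probability at least
$1-e^{-\gamma(n-1)/16}\ge1-n^{-2}$. Condition on the centers and apply Theorem~\ref{thm:pert}.
Its conclusion involves only the pairs of $H$, so the vertices without a center play no role.
By Section~\ref{sec:est}, a graph of sphericity less than $d$ gives a layout of $G_n$ that errs
only where the two graphs differ. The theorem follows.
\end{proof}

For Theorem~\ref{thm:lc} we need two facts about log-concave densities. If $f$ is log-concave
with mean zero and identity covariance matrix, then
\begin{equation}\label{eq:LV}
f(x)\ge2^{-5d}\sup f\qquad\text{for }\|x\|\le1/9
\end{equation}
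(Lov\'asz and Vempala \cite[Theorem 5.14]{LV}). If $W$ has an even log-concave density, then
\begin{equation}\label{eq:LS}
\PROB\{\|W\|>tu\}\le\PROB\{\|W\|>u\}^{(t+1)/2}\qquad\text{for }u>0,\ t\ge1
\end{equation}
(Lov\'asz and Simonovits \cite{LS}; see also Gu\'edon \cite{Gue}).

\begin{proof}[Proof of Theorem \ref{thm:lc}]
After translating and scaling, $f$ has mean zero and the eigenvalues of its covariance matrix
lie in $[1,\kappa]$. A linear change of variables shows that \eqref{eq:LV} still holds. The
vector $W=X_1-X_2$ has an even log-concave density. By Markov's inequality,
$1/2\le\PROB\{\|W\|>r\}\le2\kappa d/r^2$, so $r\le2\sqrt{\kappa d}$. Put
\[
\lambda=\frac1{4d}~,\qquad s=\frac r{72\sqrt\kappa\,d^{3/2}}\le\frac\lambda9~,\qquad
\delta=\frac s{4r\sqrt d}~,\qquad r'=\frac r{1-\lambda}~.
\]
For $\|u\|<s$, log-concavity and \eqref{eq:LV} give
\[
f((1-\lambda)x+u)\ge f(x)^{1-\lambda}f(u/\lambda)^\lambda\ge2^{-5/4}f(x)~.
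\]
Hence $f_s((1-\lambda)x)\ge f(x)/3$. As $(1-\lambda)^{2d}\ge1/2$, a change of variables yields
\[
\gamma\ge\frac1{18}\,\PROB\{r'<\|W\|\le(1+\delta)r'\}~.
\]
Let $p'=\PROB\{\|W\|\le r'\}$. The density of $W$ is nonincreasing along rays from the origin,
so $p\le p'\le(1-\lambda)^{-d}p\le2/3$. By \eqref{eq:LS},
\[
\PROB\{r'<\|W\|\le(1+\delta)r'\}\ge(1-p')\bigl(1-(1-p')^{\delta/2}\bigr)
\ge\frac{(1-p')p'\delta}2\ge\frac{p\delta}6~.
\]
Thus $\gamma\ge cp/(\sqrt\kappa\,d^2)$, while $(r/s)^2=72^2\kappa d^3$. The hypothesis of
Theorem~\ref{thm:lc} now implies that of Theorem~\ref{thm:gen}.
\end{proof}

\section{A lower bound for the normal density}\label{sec:low}

We delete the last coordinate and then repair the damage. Each point is moved slightly toward
its borderline neighbors and away from its borderline non-neighbors, much as in Hebb's rule for
associative memories.

\begin{proof}[Proof of Theorem \ref{thm:low}]
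Write $X_i=(Y_i,Z_i)\in\R^{d-1}\times\R$. Put $\Gamma_{ij}=r^2-\|X_i-X_j\|^2$, which is almost
surely nonzero, and $\tau=32\log d$. Let $\sigma_{ij}$ be the sign of $\Gamma_{ij}$ if
$|\Gamma_{ij}|\le\tau$, and zero otherwise. Let $P_i$ be the orthogonal projection of $\R^{d-1}$
onto $Y_i^\perp$, and define
\[
R_i=\sum_{l\ne i}\sigma_{il}P_iY_l~,\qquad R_{ij}=R_i-\sigma_{ij}P_iY_j~,\qquad
\widehat Y_i=Y_i+\frac\tau dR_i~.
\]
Since $\ip{Y_i}{R_i}=0$,
\begin{equation}\label{eq:rep}
r^2-\|\widehat Y_i-\widehat Y_j\|^2=\Gamma_{ij}+(Z_i-Z_j)^2
+\frac{2\tau}d\bigl(\ip{Y_j}{R_i}+\ip{Y_i}{R_j}\bigr)-\frac{\tau^2}{d^2}\|R_i-R_j\|^2~.
\end{equation}

All bounds below hold simultaneously for all $i\ne j$ with probability tending to one. As
$n\le d^{3/2}$, normal and chi-square tail bounds give $(Z_i-Z_j)^2\le\tau/2$ and
$\|P_iY_j\|^2=(1+o(1))d$. Given $X_i$, the variable $\|X_l-X_i\|^2$ is the sum of a
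$\chi^2_{d-1}$ variable and an independent one, so its density is at most $C/\sqrt d$. By
Chernoff's bound, the number of $l$ with $\sigma_{il}\ne0$ is at most
\[
N=C\bigl(n\tau/\sqrt d+\log d\bigr)=o(d/\log d)~.
\]

Fix $i$. Condition on $X_i$, and on $Z_l$, $\ip{Y_l}{Y_i}$ and $\|P_iY_l\|$ for all $l\ne i$.
This determines the $\sigma_{il}$, while the directions of the $P_iY_l$ remain independent and
uniform in the $(d-2)$-dimensional space $Y_i^\perp$. Such a direction $\theta$ satisfies
$\EXP e^{\ip x\theta}\le e^{\|x\|^2/(2(d-2))}$. Suppose that at most $N$ of the $\sigma_{il}$ are
nonzero and that all $\|P_iY_l\|^2\le2(d-2)$. Then, conditionally,
$\EXP e^{\ip x{R_{ij}}}\le e^{N\|x\|^2}$ for every $x$. Averaging over a centered normal $x$ with
covariance $I/(4N)$ gives $\EXP e^{\|R_{ij}\|^2/(8N)}\le2^{d/2}$. By Markov's inequality and a
union bound,
\[
\|R_{ij}\|^2\le8Nd=o(d^2/\log d)~.
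\]
Hence also $\|R_i\|^2=o(d^2/\log d)$, and the last term of \eqref{eq:rep} is $o(\tau)$.

The vector $R_{ij}$ is independent of $Y_j$, so
$|\ip{Y_j}{R_{ij}}|\le C\|R_{ij}\|\sqrt{\log d}=o(d)$. Therefore
$\ip{Y_j}{R_i}=\sigma_{ij}d+o(d)$, and \eqref{eq:rep} becomes
\[
r^2-\|\widehat Y_i-\widehat Y_j\|^2=\Gamma_{ij}+4\tau\sigma_{ij}+(Z_i-Z_j)^2+o(\tau)~.
\]
The sum $\Gamma_{ij}+4\tau\sigma_{ij}$ has the sign of $\Gamma_{ij}$ and exceeds $\tau$ in
absolute value. The remaining terms are at most $\tau/2+o(\tau)$ in absolute value. So the points
$\widehat Y_i/r$ draw $G_n$ in $\R^{d-1}$.
\end{proof}

\section*{Appendix: proof of Lemma \ref{lem:conf}}

Let $g_1,\ldots,g_m$ be independent standard normal vectors in $\R^d$. For a nonconstant
$\sigma\in\{-1,1\}^m$, let $M_\sigma$ be half the distance between the convex hulls of
$\{g_i:\sigma_i=1\}$ and $\{g_i:\sigma_i=-1\}$. For $m$ points in general position, affine
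functions realize exactly $2\sum_{i=0}^d\binom{m-1}i$ sign vectors in $\{-1,1\}^m$, including the
two constant ones \cite{Cov}. Hence
\[
\sum_\sigma\PROB\{M_\sigma>0\}\ge2\binom{m-1}d~.
\]

We show that asking for a margin of $1/m$ costs only a constant factor. Fix $\sigma$. The vector
$\zeta=m^{-1}\sum_i\sigma_ig_i$ is normal with covariance $I/m$, and it is independent of the
vectors $g_i'=g_i-\sigma_i\zeta$. Let $Q_\pm$ be the convex hull of $\{g_i':\sigma_i=\pm1\}$, and
let $Q=\{(x-y)/2:x\in Q_-,\,y\in Q_+\}$. Then $M_\sigma=\dist(\zeta,Q)$. Condition on $Q$, and for
$x\notin Q$ define
\[
\Phi(x)=x+\frac1m\nabla\dist(x,Q)~.
\]
This map moves each point by $1/m$ and increases its distance to $Q$ by $1/m$. The gradient of a
convex function is monotone, so $\|\Phi(x)-\Phi(x')\|\ge\|x-x'\|$. Thus $\Phi$ is injective and
does not decrease volume. For $\|x\|\le3$, the density of $\zeta$ at $\Phi(x)$ is at least $e^{-4}$
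times its density at $x$. Therefore
\[
\PROB\{M_\sigma>1/m\}\ge e^{-4}\bigl(\PROB\{M_\sigma>0\}-\PROB\{\|\zeta\|>3\}\bigr)~.
\]
Moreover, $\PROB\{\|\zeta\|>3\}=\PROB\{\|g_1\|^2>9m\}\le2^{d/2}e^{-9m/4}\le4^{-m}$. Summing over
$\sigma$, for $K$ large,
\begin{align*}
\sum_\sigma\PROB\Bigl\{M_\sigma>\frac1m,\ \max_i\|g_i\|\le3\sqrt m\Bigr\}
&\ge e^{-4}\Bigl(2\binom{m-1}d-1\Bigr)-m2^{-m}\\
&\ge e^{-4}\binom{m-1}d~.
\end{align*}

So there are points $g_i$ of norm at most $3\sqrt m$, and at least $e^{-4}\binom{m-1}d$
nonconstant sign vectors $\sigma$, each with a unit vector $\theta^\sigma$ and a number $t_\sigma$
such that
\[
\sigma_i\bigl(\ip{g_i}{\theta^\sigma}-t_\sigma\bigr)\ge1/m\qquad\text{for all }i~.
\]
As $\sigma$ is not constant, $|t_\sigma|\le3\sqrt m$. Apply a common uniformly random rotation to
the $g_i$ and the $\theta^\sigma$. By \eqref{eq:theta}, for some rotation the set $\Sigma$ of those
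$\sigma$ with $1/(2\sqrt d)\le\theta^\sigma_1\le1/\sqrt d$ has size at least
\[
c\binom{m-1}d=c\,\frac{(m-d)(m-d+1)}{md}\binom m{d-1}\ge\frac{cK}4\binom m{d-1}~,
\]
where $c$ does not depend on $K$. Choose $K$ so large that $cK\ge32$.

Finally, write $\tilde x$ for the last $d-1$ coordinates of $x\in\R^d$, and set
\[
\alpha_i=\frac{g_{i1}}{6\sqrt{md}}~,\qquad u_i=\frac{\tilde g_i}{3\sqrt m}~,\qquad
v_\sigma=\frac{\tilde\theta^\sigma}{2\sqrt d\,\theta^\sigma_1}~,\qquad
\beta_\sigma=\frac{t_\sigma}{6\sqrt{md}\,\theta^\sigma_1}~.
\]
All four have norm at most one, and
\[
\sigma_i\bigl(\alpha_i+\ip{u_i}{v_\sigma}-\beta_\sigma\bigr)
=\frac{\sigma_i\bigl(\ip{g_i}{\theta^\sigma}-t_\sigma\bigr)}{6\sqrt{md}\,\theta^\sigma_1}
\ge\frac1{6m^{3/2}}~.\qquad\square
\]

\begin{thebibliography}{99}\small

\bibitem{AFR} N. Alon, P. Frankl, and V. R\"odl. Geometrical realization of set systems and
probabilistic communication complexity. In \emph{Proceedings of FOCS}, 277--280, 1985.

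\bibitem{AD} E. Araya Valdivia and Y. De Castro. Latent distance estimation for random geometric
graphs. \emph{Advances in Neural Information Processing Systems}, 32, 2019.

\bibitem{ACL} D. Arvanitakis, V. Chatziafratis, and Y. Luo. Provable accuracy collapse in
embedding-based representations under dimensionality mismatch. arXiv:2605.03346, 2026.

\bibitem{ADL} C. Atamanchuk, L. Devroye, and G. Lugosi. A note on estimating the dimension from a
random geometric graph. arXiv:2311.13059, 2023.

\bibitem{BHHS} B. Barak, M. Hardt, T. Holenstein, and D. Steurer. Subsampling mathematical
relaxations and average-case complexity. In \emph{Proceedings of SODA}, 2011.

\bibitem{BDER} S. Bubeck, J. Ding, R. Eldan, and M. Z. R\'acz. Testing for high-dimensional geometry
in random graphs. \emph{Random Structures \& Algorithms}, 49:503--532, 2016.

\bibitem{CMW} B. Chornomaz, S. Moran, and T. Waknine. On reductions and representations of learning
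problems in Euclidean spaces. arXiv:2411.10784, 2024.

\bibitem{Cov} T. M. Cover. Geometrical and statistical properties of systems of linear inequalities
with applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers},
14:326--334, 1965.

\bibitem{DMSWX} H. Du, C. Mao, N. Sun, Y. Wu, and J. Xu. Sharp detection thresholds for random
geometric graphs with polynomial average degrees. arXiv:2610.08517, 2026.

\bibitem{GGR} O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to
learning and approximation. \emph{Journal of the ACM}, 45:653--750, 1998.

\bibitem{Gue} O. Gu\'edon. Kahane--Khinchine type inequalities for negative exponent.
\emph{Mathematika}, 46:165--173, 1999.

\bibitem{HHM} H. Hatami, K. Hosseini, and X. Meng. A Borsuk--Ulam lower bound for sign-rank and its
applications. In \emph{Proceedings of STOC}, 2023.

\bibitem{Iss} Y. Issartel. On the estimation of network complexity: dimension of graphons.
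arXiv:1909.02900, 2019.

\bibitem{KM} R. J. Kang and T. M\"uller. Sphere and dot product representations of graphs. In
\emph{Proceedings of the Symposium on Computational Geometry}, 308--314, 2011.

\bibitem{KvL} M. Kleindessner and U. von Luxburg. Dimensionality estimation without distances. In
\emph{Proceedings of AISTATS}, 2015.

\bibitem{LR} D. G. Larman and C. A. Rogers. The realization of distances within sets in Euclidean
space. \emph{Mathematika}, 19:1--24, 1972.

\bibitem{LW} N. Littlestone and M. K. Warmuth. Relating data compression and learnability.
Technical report, University of California, Santa Cruz, 1986.

\bibitem{LS} L. Lov\'asz and M. Simonovits. Random walks in a convex body and an improved volume
algorithm. \emph{Random Structures \& Algorithms}, 4:359--412, 1993.

\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling
algorithms. \emph{Random Structures \& Algorithms}, 30:307--358, 2007.

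\bibitem{Mae} H. Maehara. Space graphs and sphericity. \emph{Discrete Applied Mathematics},
7:55--64, 1984.

\bibitem{Mat} J. Matou\v sek. \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem{RRS} J. Reiterman, V. R\"odl, and E. \v Si\v najov\'a. Embeddings of graphs in Euclidean
spaces. \emph{Discrete \& Computational Geometry}, 4:349--364, 1989.

\bibitem{ST} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex
algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51:385--463, 2004.

\bibitem{War} H. E. Warren. Lower bounds for approximation by nonlinear manifolds.
\emph{Transactions of the American Mathematical Society}, 133:167--178, 1968.

\end{thebibliography}

\end{document}
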